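\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\title{Unanimity in Rank Aggregation under\\ Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If every agent prefers one alternative to another, an aggregate ranking should do the same.
Existing guarantees for locally private rank aggregation do not ensure this,
and \texttt{LDP-KwikSort} can overrule a unanimous crowd with constant probability however large the crowd is.
In this paper, we determine up to logarithmic factors how many agents are needed to respect all unanimous preferences
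among $m$ alternatives under $\epsilon$-local differential privacy, for $\epsilon\le1$.
If the curator may orient each pair separately, the answer is $\widetilde\Theta(m^{5/3}/\epsilon^2)$, with or without interaction.
For fixed $\epsilon$ this is less than the number of pairs.
If the output must be a ranking, the answer is $\widetilde\Theta(m^{3}/\epsilon^2)$ without interaction
and $\widetilde\Theta(m^{2}/\epsilon^2)$ with it, and $O(\log\log m)$ rounds suffice for the latter.
The protocols run in polynomial time and make no assumption on the preferences.
\end{abstract}

\section{Introduction}

Rank aggregation turns the rankings of many agents into a single ranking, and is used in crowdsourcing as well as in voting.
Aggregation rules differ in how they settle disagreements.
When there is no disagreement, they are expected to obey \emph{unanimity}, also called the Pareto axiom~\cite{Arrow}:
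if all agents place $a$ above $b$, so does the output.
Kemeny's rule, Borda's rule and even a dictatorship have this property.

Rankings can be sensitive, and the agents may not trust the curator who collects them.
For this setting, Yan, Li and Liu~\cite{YLL} introduced rank aggregation under \emph{local differential privacy} (LDP).
In their protocol \texttt{LDP-KwikSort}, each agent gives noisy answers to $K$ random pairwise comparisons.
The curator first orients every pair by its estimated majority, and then converts this tournament into a ranking with \texttt{KwikSort}~\cite{ACN}.
The two stages are evaluated separately, by the fraction of wrongly oriented pairs and by the average Kendall tau distance.
Later work proved worst-case bounds on the second measure~\cite{AGKM,HMSV1}.

However, a small average error leaves room for reversing a pair on which everyone agrees.
No private rule can exclude this with certainty (cf.~\cite{LLXCW1}), but it may do so with high probability when there are enough agents.
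We ask how many are enough, for each of the two stages:
a) to orient all unanimous pairs correctly, and
b) to output one ranking that agrees with all of them.
Known estimators give $\widetilde O(m^2/\epsilon^2)$ for a), through the pairwise margins,
and $\widetilde O(m^3/\epsilon^2)$ for b), through the Borda scores.
Both can be improved by a power of $m$.
Our contributions, summarized in Table~\ref{tab:results}, are as follows.

\begin{enumerate}
\item
For tournaments, the optimal exponent is $5/3$.
More generally, to orient all pairs that are opposed by at most a fraction $\eta\le1/4$ of the agents, with failure probability $1/m$,
it is necessary and sufficient to have $\Theta((m^{5/3}+\eta m^2)\log m/\epsilon^2)$ agents.
The protocol uses one round, and the lower bound allows arbitrary interaction.

\item
For rankings, the optimal exponent is $2$.
We give an $r$-round protocol, \texttt{LDP-Refine}, with exponent $2+2/(2^r-1)$,
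and a quadratic lower bound for any number of rounds.
Thus a transitive output costs polynomially more than a tournament.

\item
For rankings produced in one round, the optimal exponent is $3$.
It is attained by applying Borda's rule to the reports that \texttt{LDP-KwikSort} already collects.
We prove that no choice of local randomizers lowers it, whereas a second round lowers it to at most $8/3$.
\end{enumerate}

\begin{table}[h]
\centering\small
\caption{Number of agents, times $\epsilon^2$, needed to respect unanimity with probability $1-1/m$}\label{tab:results}
\begin{tabular}{llll}
\toprule
Output & Protocols & Upper bound & Lower bound\\
\midrule
tournament & one-round or interactive & $O(m^{5/3}\log m)$ & $\Omega(m^{5/3}\log m)$\\
ranking & interactive & $O(m^2\log^2m\,(\log\log m)^4)$ & $\Omega(m^2\log m)$\\
ranking & one-round & $O(m^3\log m)$ & $\Omega(m^3/\log m)$\\
\bottomrule
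\end{tabular}
\end{table}

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:protocols} states the problems and the protocols.
Their guarantees are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $m\ge3$, the privacy budget is $\epsilon\in(0,1]$, and the failure probability is $\beta\in(0,1/3]$.
Logarithms are natural unless a base is shown.
The letter $C$ denotes a sufficiently large absolute constant, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Rank Aggregation}

The alternatives are $A=\{1,\dots,m\}$ and the agents are $N=\{1,\dots,n\}$.
Agent $i$ holds a ranking $L_i$, in which $a$ has position $L_i^{-1}(a)\in\{0,\dots,m-1\}$, with $0$ the best.
The combined profile is $\bL=(L_1,\dots,L_n)$.
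We write
\[
\Delta_i(a,b)=L_i^{-1}(b)-L_i^{-1}(a),
\]
which is positive exactly when agent $i$ prefers $a$ to $b$.
The letter $p$ ranges over the pairs $(a,b)$ with $a<b$.
Signed quantities indexed by $p$ are extended antisymmetrically to all ordered pairs, and unsigned ones symmetrically.
For $1\le \ell<m$, exactly $m-\ell$ pairs have $|\Delta_i(p)|=\ell$. Hence
\begin{equation}\label{eq:count}
\#\{p:|\Delta_i(p)|\le s\}\le ms,
\qquad
\sum_p\frac1{|\Delta_i(p)|}=m\sum_{\ell=2}^m\frac1\ell\le m\log m .
\end{equation}
The \emph{Kendall tau distance} between two rankings is the number of pairs that they order differently.
A \emph{Kemeny optimal} ranking minimizes the average distance to $L_1,\dots,L_n$, and we call this minimum $\mathrm{OPT}$.

\subsection{Local Differential Privacy}

A protocol has public coins.
At each step, the coins and the earlier messages determine who speaks,
and the speaker sends a random message that depends on her ranking and on the history.
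The \emph{transcript} $z$ consists of the coins and the messages, and the output is a function of $z$.
The protocol is \emph{one-round}, or non-interactive, if each agent sends a single message without seeing the others.

\begin{definition}[$\epsilon$-LDP~\cite{KLNRS,JMNR}]
A protocol is $\epsilon$-LDP if, for each value of the coins,
replacing one agent's ranking changes the probability of any set of transcripts by a factor of at most $e^\epsilon$.
\end{definition}

This includes all protocols in which each agent splits the budget $\epsilon$ among several randomizers.
We use discrete notation; in general, probabilities are to be read as densities.
Grouping the steps by speaker gives
$\Pr[z\mid\bL]=q_0(z)\prod_{i\in N}q_i(z,L_i)$.
The transcripts of probability zero are the same for all profiles, and we discard them.
For the others, privacy and $e^\epsilon-1\le2\epsilon$ give, for all rankings $L,L'$,
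\begin{equation}\label{eq:ldp}
q_i(z,L)\le e^\epsilon q_i(z,L'),\qquad
|q_i(z,L)-q_i(z,L')|\le2\epsilon\min_{L''}q_i(z,L'').
\end{equation}

\emph{Randomized response}~\cite{Warner} reports $x\in[-1,1]$ as a random sign with mean $\kappa x$, where $\kappa=\tanh(\epsilon/2)\ge\epsilon/3$.
It is $\epsilon$-LDP.
We also use the following form of the mean estimator of Duchi, Jordan and Wainwright~\cite{DJW}.

\begin{lemma}\label{lem:mean}
Suppose that agent $i$ holds $v_i\in\mathbb R^d$ with $\|v_i\|_2\le B$.
There is a one-round $\epsilon$-LDP protocol that, if $n\ge CB^2\log(d/\beta)/(\alpha\epsilon)^2$,
estimates all coordinates of $\frac1n\sum_iv_i$ to within $\alpha$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
Draw independent public vectors $Z_i\sim\mathcal N(0,I_d)$.
Agent $i$ applies randomized response to $(\|v_i\|_2/B)\sgn\langle Z_i,v_i\rangle$ and sends the resulting sign $\sigma_i$.
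The vector $\sqrt{\pi/2}\,(B/\kappa)\sigma_iZ_i$ has mean $v_i$.
Each of its coordinates has the modulus of a centered Gaussian with standard deviation $O(B/\epsilon)$.
Average these vectors, and apply the sub-Gaussian tail bound and a union bound.
\end{proof}

\section{Related Work}\label{sec:related}

In the central model, Hay et al.~\cite{HEM} designed private versions of Borda's rule and of \texttt{KwikSort}.
Li et al.~\cite{LLXCW1,LLXCW2} showed that a private voting rule cannot be exactly Pareto efficient,
and studied relaxations of this and other axioms.

In the local model, the utility analysis of~\cite{YLL} assumes the Mallows model.
Wang et al.~\cite{Wang} estimate positional scores, including Borda scores,
and Xu et al.~\cite{XSC} study statistical ranking from privatized comparisons.
For arbitrary profiles, Alabi et al.~\cite{AGKM} approximate $\mathrm{OPT}$ within a factor close to $5$
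and additive error $\widetilde O(m^{2.5}/(\epsilon\sqrt n))$.
Hillebrand et al.~\cite{HMSV1} obtain the factor $2$ in one round.
These guarantees do not imply unanimity for any $n$.
The closest work is~\cite{HMSV2}, which asks how large a margin of victory is needed to publish a winner privately.
It estimates all pairwise margins with error $\widetilde O(m\sqrt n/\epsilon)$,
and it separates one-round from interactive protocols for several voting rules.
To our knowledge, the number of agents needed for unanimity under LDP has not been studied.

Several of our tools come from earlier work.
Treating near and far pairs separately resembles the bucketing in~\cite{HMSV1},
and the tournament protocol is a factorization mechanism~\cite{ENU} for a surrogate of the margins.
Shrinking the noise scale over several rounds is in the spirit of private preconditioning~\cite{KLSU},
and exponents of the form $1/(2^r-1)$ also occur in locally private hypothesis selection~\cite{Gopi}.
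The lower bounds use the product form of transcripts, as in~\cite{BGMNW,DR,JMNR},
an orthogonality argument, as in~\cite{Ullman,ACST},
and Azuma's moment bound for multiplicative systems~\cite{Azuma}.

\section{Locally Private Unanimous Aggregation}\label{sec:protocols}

\subsection{Problem Formalization}

An ordered pair $(a,b)$ is \emph{$\eta$-unanimous} in $\bL$ if at most $\eta n$ agents prefer $b$ to $a$.
It is \emph{unanimous} if it is $0$-unanimous.

\begin{definition}
A protocol solves the \emph{$\eta$-tournament problem} if, on every profile of $n$ agents, with probability at least $1-\beta$,
it outputs a tournament on $A$ that contains the arc $a\to b$ for all $\eta$-unanimous $(a,b)$.
It solves the \emph{ranking problem} if, on every such profile, with probability at least $1-\beta$,
it outputs a ranking that places $a$ above $b$ for all unanimous $(a,b)$.
\end{definition}

The curator is not told which pairs are unanimous, and does not have to find out.

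\texttt{LDP-KwikSort:RR} with $K=1$, the choice made in~\cite{YLL} for small $\epsilon$, shows that the ranking problem needs care.
Let half of the agents hold $a\succ b\succ c$ and the other half $c\succ a\succ b$.
The noisy margins of $(a,c)$ and $(b,c)$, divided by $\sqrt n$, converge to a centered nondegenerate Gaussian vector.
So, with probability bounded away from zero as $n\to\infty$, the first pivot is $c$ and the output is $b\succ c\succ a$.

\subsection{Protocol Overview}

We first describe \texttt{LDP-Refine}.
Sorting by average position respects unanimity, and this remains true if the agents are weighted.
For a unanimous pair, the difference of average positions equals the average of $|\Delta_i|$.
It therefore suffices to estimate each difference with an error that is small \emph{relative to the average distance of that pair}.
By~\eqref{eq:count}, few pairs are close, so few need high accuracy.
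The protocol learns the distances over $r\ge2$ rounds, numbered $j=0,\dots,r-1$.
Its parameters are
\[
\rho=m^{-1/(2^r-1)},\qquad \tau=\frac{\sqrt r}{\rho},\qquad \alpha=\frac1{24\tau},\qquad
B^2=24\,r\,m^2\log m,\qquad \omega_j=\rho^{\,2^{r-j}} .
\]

\subsection{Local Perturbation}

In round $j$ the curator announces a scale $w_j(p)>0$ for each pair, starting with $w_0(p)=m$.
The sets of \emph{active} agents are $S_0=N$ and
\[
S_j=\Big\{i\in S_{j-1}:\ \sum_p\Delta_i(p)^2/w_j(p)^2\le B^2\Big\}\qquad(j\ge1).
\]
Each agent computes her own status and keeps it secret.
An agent in $S_j$ forms the vector with coordinates $\Delta_i(p)/w_j(p)$ and $|\Delta_i(p)|/w_j(p)$ for all $p$.
Every other agent forms the zero vector.
In round $0$, each agent appends the indicators $\one[|\Delta_i(p)|\le s]$ for all $p$ and all $s\in\{1,2,4,\dots,2^{\lceil\log_2m\rceil}\}$.
All agents then run the protocol of Lemma~\ref{lem:mean} with norm bound $\sqrt2B$ and budget $\epsilon/r$.

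\subsection{Post-processing}

After round $0$, the curator lets $\mu(p)$ be the least $s$ for which the estimated fraction of agents with $|\Delta_i(p)|\le s$ is at least $1/2$
(or the largest $s$, if there is none).
After round $j$, multiplying the estimates by $w_j(p)$ gives estimates $\hat g_j(p)$ and $\hat d_j(p)$ of
\[
g_j(p)=\frac1n\sum_{i\in S_j}\Delta_i(p)
\quad\text{and}\quad
d_j(p)=\frac1n\sum_{i\in S_j}|\Delta_i(p)| .
\]
The curator then sets
\[
U_j(p)=\max\{\hat d_j(p),0\}+\alpha w_j(p),\qquad w_{j+1}(p)=\sqrt{U_j(p)\,\mu(p)} .
\]
After the last round, it draws an arc $a\to b$ whenever
\begin{equation}\label{eq:arc}
\sum_{j=0}^{r-1}\omega_j\,\hat g_j(a,b)>\alpha\sum_{j=0}^{r-1}\omega_j\,w_j(a,b).
\end{equation}
It outputs a topological order of this digraph, or any ranking if there is a cycle.

\subsection{One-Round Solutions}

\paragraph{\texttt{LDP-Borda}.}
Each agent receives an independent uniformly random pair and reports her preference on it by randomized response,
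as in \texttt{LDP-KwikSort:RR} with $K=1$.
The reported winner gains a point and the reported loser loses one.
The curator sorts the alternatives by decreasing score.

\paragraph{\texttt{LDP-Orient}.}
Let $w=\max\{m^{2/3},4\eta m\}$.
Agent $i$ forms the vector with coordinates $L_i^{-1}(a)/w$ for $a\in A$ and $\sgn\Delta_i(p)\,\one[|\Delta_i(p)|\le w]$ for all $p$.
The agents run the protocol of Lemma~\ref{lem:mean} with norm bound $\sqrt{2mw}$.
The antisymmetric quantity
\[
\psi_i(a,b)=\Delta_i(a,b)/w+\sgn\Delta_i(a,b)\,\one[|\Delta_i(a,b)|\le w]
\]
is a signed sum of three coordinates.
The curator draws $a\to b$ if the resulting estimate of $\frac1n\sum_i\psi_i(a,b)$ is positive, and breaks ties arbitrarily.

\section{Theoretical Analysis}\label{sec:upper}

\subsection{Privacy Guarantee}

\begin{theorem}
\texttt{LDP-Refine}, \texttt{LDP-Borda} and \texttt{LDP-Orient} are $\epsilon$-LDP.
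\end{theorem}
\begin{proof}
\texttt{LDP-Borda} applies randomized response once.
For the other two, we check the norm bounds using~\eqref{eq:count}.
In \texttt{LDP-Orient}, the squared norm is at most $m^3/w^2+mw\le2mw$.
In round $0$ of \texttt{LDP-Refine}, it is at most $m^2+\sum_sms\le5m^2\le2B^2$.
In later rounds it is at most $2B^2$ by the definition of $S_j$, whatever the earlier messages were.
Each vector is a function of the agent's own ranking and the public history, so the $r$ budgets $\epsilon/r$ compose.
\end{proof}

\subsection{Utility Guarantee}

\subsubsection{Analysis of \texttt{LDP-Refine}}

\begin{theorem}\label{thm:refine}
Let $2\le r\le m$. \texttt{LDP-Refine} solves the ranking problem if
\[
n\ge C\,r^4\,m^{2+2/(2^r-1)}\,\frac{\log m\,\log(m/\beta)}{\epsilon^2}.
\]
On the same event of probability at least $1-\beta$, its output has average Kendall tau distance $O(\mathrm{OPT})$.
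\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:mean} to each round, conditionally on the earlier ones, with failure probability $\beta/r$.
The dimension is $O(m^2\log m)$, and $B^2r^2/\alpha^2=O(r^4\rho^{-2}m^2\log m)$.
So, with probability at least $1-\beta$, all coordinates in all rounds are estimated to within $\alpha\le1/8$.
We assume this from now on. For every pair it gives
\begin{equation}\label{eq:good}
|\hat g_j-g_j|\le\alpha w_j,\qquad d_j\le U_j\le d_j+2\alpha w_j .
\end{equation}

\emph{Step 1: the medians.}
At least $3n/8$ agents have $|\Delta_i(p)|\le\mu(p)$.
At least $3n/8$ have $|\Delta_i(p)|>\mu(p)/2$: this is trivial if $\mu(p)=1$, and follows from minimality otherwise.
The first fact and~\eqref{eq:count} give
\[
\sum_p\frac1{\mu(p)}\le\frac8{3n}\sum_i\sum_p\frac1{|\Delta_i(p)|}\le3m\log m .
\]

\emph{Step 2: most agents stay active.}
For $j\ge1$, since $\Delta_i(p)^2\le m|\Delta_i(p)|$,
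\[
\frac1n\sum_{i\in S_{j-1}}\sum_p\frac{\Delta_i(p)^2}{w_j(p)^2}
\le\sum_p\frac{m\,d_{j-1}(p)}{U_{j-1}(p)\mu(p)}\le3m^2\log m=\frac{B^2}{8r}.
\]
By Markov's inequality, at most $n/(8r)$ agents become inactive in each round.
Hence $|S_{r-1}|\ge7n/8$, and $d_{r-1}(p)\ge(\frac38-\frac18)\mu(p)/2=\mu(p)/8$.

\emph{Step 3: the noise is smaller than the distance.}
Fix a pair, and put
\[
\Gamma=\sum_j\omega_jg_j,\qquad D=\sum_j\omega_jd_j,\qquad W=\sum_j\omega_jw_j .
\]
The weights satisfy $\omega_0=\rho/m$, $\omega_j^2=\omega_{j-1}$ and $\omega_{r-1}=\rho^2$.
Step 2 gives $\rho^2\le\rho^2\mu\le8D$.
Therefore $\omega_0w_0=\rho\le8D/\rho\le6\tau D$.
For $j\ge1$,
\[
\omega_jw_j=\sqrt{\omega_{j-1}U_{j-1}\,\mu}\le\frac\tau2\,\omega_{j-1}U_{j-1}+\frac{\mu}{2\tau}.
\]
We sum over $j$, using~\eqref{eq:good} and $r\mu/(2\tau)=\tau\rho^2\mu/2\le4\tau D$:
\[
W\le6\tau D+\frac\tau2(D+2\alpha W)+4\tau D\le11\tau D+\frac W{24}.
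\]
It follows that
\begin{equation}\label{eq:relative}
2\alpha W\le\tfrac{22}{23}D<D .
\end{equation}

\emph{Step 4: unanimity.}
Give agent $i$ the weight $\pi_i=\frac1n\sum_{j:\,i\in S_j}\omega_j$.
Then $\Gamma(a,b)=\sum_i\pi_i\Delta_i(a,b)$ and $D(a,b)=\sum_i\pi_i|\Delta_i(a,b)|$.
The left side of~\eqref{eq:arc} is within $\alpha W$ of $\Gamma$, so every arc has $\Gamma>0$.
Thus $\sum_i\pi_iL_i^{-1}(a)$ strictly increases along arcs, and the digraph is acyclic.
If $(a,b)$ is unanimous, then $\Gamma=D>2\alpha W$, so $a\to b$ is an arc.

\emph{Step 5: Kendall tau distance.}
Rescale the weights $\pi_i$, and with them $\Gamma$, $D$ and $W$, so that $\sum_i\pi_i=1$.
The agents of $S_{r-1}$ all have the largest weight, so $\pi_i\le8/(7n)$.
Let $L_*$ be Kemeny optimal, and put $x_a=\sum_i\pi_i|L_i^{-1}(a)-L_*^{-1}(a)|$.
An adjacent swap moves two alternatives by one place each, so $\sum_ax_a\le\frac{16}7\mathrm{OPT}$.
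Suppose that $L_*$ places $a$ exactly $\ell$ positions above $b$, and that the output reverses them.
Then $a\to b$ is not an arc, so $\Gamma(a,b)\le2\alpha W(a,b)$. By~\eqref{eq:relative},
\[
\ell-x_a-x_b\le\Gamma(a,b)\le\tfrac{22}{23}D(a,b)\le\tfrac{22}{23}(\ell+x_a+x_b).
\]
Hence $\ell\le90\max\{x_a,x_b\}$.
Charging each reversed pair to its member with the larger $x$, we see that the output is within distance $180\sum_ax_a=O(\mathrm{OPT})$ of $L_*$.
The triangle inequality completes the proof.
\end{proof}

Two rounds give the exponent $8/3$, and three rounds give $16/7$.
For $r=\lceil\log_2\log_2m\rceil+1$ we have $m^{2/(2^r-1)}\le4$, which gives the bound in Table~\ref{tab:results}.

\subsubsection{Analysis of the One-Round Solutions}

\begin{theorem}\label{thm:oneround}
\begin{enumerate}
\item[a.] \texttt{LDP-Borda} solves the ranking problem if $n\ge Cm^3\log(m/\beta)/\epsilon^2$.
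\item[b.] For $0\le\eta\le1/4$, \texttt{LDP-Orient} solves the $\eta$-tournament problem if
$n\ge C(m^{5/3}+\eta m^2)\log(m/\beta)/\epsilon^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
a. Let $(a,b)$ be unanimous, and let $X_i$ be agent $i$'s contribution to the score of $a$ minus the score of $b$.
Since $\sum_{c\ne a}\sgn\Delta_i(a,c)=m-1-2L_i^{-1}(a)$, we have
$\E X_i=2\kappa\Delta_i(a,b)/\binom m2\ge4\kappa/m^2$.
Moreover $|X_i|\le2$ and $\Pr[X_i\ne0]\le4/m$.
Bernstein's inequality gives $\Pr[\sum_iX_i\le0]\le\exp(-\Omega(n\epsilon^2/m^3))$.
Now take a union bound over the pairs.

b. We have $\psi_i(a,b)\ge1$ if agent $i$ prefers $a$ to $b$, and $\psi_i(a,b)\ge-m/w-1$ otherwise.
For an $\eta$-unanimous pair, the average of $\psi_i(a,b)$ is thus at least $1-2\eta-\eta m/w\ge1/4$.
It suffices to estimate each coordinate to within $1/13$.
By Lemma~\ref{lem:mean}, this takes $O(mw\log(m/\beta)/\epsilon^2)$ agents.
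\end{proof}

\subsection{Computational Complexity}

In all three protocols, an agent sends one bit per round and performs $O(m^2\log m)$ real operations per round.
The curator performs $O(nm^2\log m)$ operations per round.
Apart from the public coins, the only broadcast is the list of $\binom m2$ scales in each round of \texttt{LDP-Refine}.

\section{Lower Bound Analysis}\label{sec:lower}

In this section, $m$ is larger than a suitable absolute constant.

\subsection{Likelihood Ratios}

Fix an $\epsilon$-LDP protocol.
For a distribution $P$ on rankings, let $q_i(z,P)=\E_{L\sim P}\,q_i(z,L)$,
and let $M_P$ be the law of the transcript when the rankings are drawn independently from $P$.
For two distributions $P$ and $Q$,
\[
\frac{M_P(z)}{M_Q(z)}=\prod_i(1+u_i(z)),\qquad\text{where}\quad u_i(z)=\frac{q_i(z,P)}{q_i(z,Q)}-1 .
\]

\begin{lemma}\label{lem:ratio}
Let $\lambda>0$, and take expectations over $z\sim M_Q$.
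\begin{enumerate}
\item[a.] $\KL(M_Q\|M_P)\le3\sum_i\E u_i^2$.
\item[b.] If $|u_i(z)|\le\gamma$ for all $i$ and $z$, then $\E(M_P/M_Q)^\lambda\le\exp(\lambda^2n\gamma^2/2)$.
\item[c.] If, in addition, $\lambda\gamma\le1$ and the protocol is one-round with fixed coins, then
$\E(M_P/M_Q)^\lambda\le\exp(\lambda^2\sum_i\E u_i^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $S\subseteq N$, the function $M_Q\prod_{i\in S}(1+u_i)$ is the law of the transcript when the agents in $S$ draw from $P$ and the rest from $Q$.
So $\E\prod_{i\in S}(1+u_i)=1$.
By induction on $|S|$, we get $\E\prod_{i\in S}u_i=0$ for every nonempty $S$.

Part a follows from $\E u_i=0$, from $-\log(1+u)\le-u+u^2/(1+u)$, and from $1+u_i\ge1/e$.
For b and c, start from $(1+u_i)^\lambda\le e^{\lambda u_i}$.
For b, convexity gives $e^{\lambda u_i}\le\cosh(\lambda\gamma)+(u_i/\gamma)\sinh(\lambda\gamma)$.
The product of the right sides has expectation $\cosh^n(\lambda\gamma)\le\exp(\lambda^2n\gamma^2/2)$.
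For c, the $u_i$ are independent, and $\E e^{\lambda u_i}\le1+\lambda^2\E u_i^2$.
\end{proof}

\subsection{The Cost of Orientation}

A unanimous pair can be noticed either because its members have different average positions or because they are usually close together.
The hard distribution balances these two signals, at a distance of about $m^{2/3}$ positions.

\begin{theorem}\label{thm:lbt}
Let $0\le\eta\le1/4$. Every $\epsilon$-LDP protocol for the $\eta$-tournament problem has
\[
n=\Omega\big((m^{5/3}+\eta m^2)\log(1/\beta)/\epsilon^2\big).
\]
\end{theorem}
\begin{proof}
Let $(X_a)_{a\in A}$ be independent and uniform on $[0,1]$, and let $L(X)$ rank the alternatives by increasing $X_a$.
The law $Q$ of $L(X)$ is uniform.
For each unordered pair, choose an ordering $(a,b)$ such that under $M_Q$ the output contains $b\to a$ with probability at least $1/2$.
Let $\mathcal E$ be the set of these $\binom m2$ ordered pairs.

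Let $f$ be a bounded probability density on $[0,1]^2$ whose marginals have the form $1+h$ and $1-h$.
Then
\[
f(x,y)=1+h(x)-h(y)+g(x,y),
\]
where $\int h=0$, the function $g$ integrates to zero in each variable, and $\|g\|_2\le\|f\|_2$.
Let $P_{ab}$ be the law of $L(X)$ when $(X_a,X_b)$ is instead drawn from $f$,
and let $u_{i,ab}$ be the function $u_i$ for $P_{ab}$ and $Q$.

Fix $i$ and $z$, and put $\varphi(X)=q_i(z,L(X))/q_i(z,Q)-1$.
For uniform $X$ we have $\E\varphi=0$, and $|\varphi|\le2\epsilon$ by~\eqref{eq:ldp}. Moreover,
\[
u_{i,ab}(z)=\E[\varphi\,h(X_a)]-\E[\varphi\,h(X_b)]+\E[\varphi\,g(X_a,X_b)] .
\]
The functions $h(X_a)$ for $a\in A$ are pairwise orthogonal, and so are the functions $g(X_a,X_b)$ for $(a,b)\in\mathcal E$.
Each alternative lies in fewer than $m$ pairs, so Bessel's inequality gives
$\sum_{\mathcal E}u_{i,ab}(z)^2\le12\epsilon^2(m\|h\|_2^2+\|f\|_2^2)$.

Suppose that $(a,b)$ is $\eta$-unanimous with probability at least $1-\beta/3$ in a profile drawn from $P_{ab}$.
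Then under $M_{P_{ab}}$ the output contains $b\to a$ with probability at most $\delta=4\beta/3\le4/9$.
By data processing,
$\KL(M_Q\|M_{P_{ab}})\ge\frac12\log\frac1{4\delta(1-\delta)}=\Omega(\log(1/\beta))$.
Summing over $\mathcal E$ and applying Lemma~\ref{lem:ratio}a, we obtain
\begin{equation}\label{eq:master}
n\epsilon^2\big(m\|h\|_2^2+\|f\|_2^2\big)=\Omega\big(m^2\log(1/\beta)\big).
\end{equation}
We use this with two choices of $f$.

\emph{The term $m^{5/3}$.}
Let $k=\lceil m^{1/3}\rceil$ and $\theta_j=\frac2k\sin^2(\pi j/k)$ for $0\le j\le k$.
Then $\theta_0=\theta_k=0$ and $\sum_j\theta_j=1$.
Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_k$ of lengths $\ell_j=(\theta_{j-1}+\theta_j)/2$.
Put $f=\theta_j/(\ell_j\ell_{j+1})$ on $I_j\times I_{j+1}$ for $1\le j<k$, and $f=0$ elsewhere.
Then $X_a<X_b$ almost surely, so $(a,b)$ is unanimous.
On $I_j$, the marginals are $\theta_j/\ell_j$ and $\theta_{j-1}/\ell_j$, so $h=(\theta_j-\theta_{j-1})/(2\ell_j)$ there.
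Since $(\sqrt{\theta_j}+\sqrt{\theta_{j-1}})^2\le4\ell_j$ and $\ell_j,\ell_{j+1}\ge\theta_j/2$,
\[
\|h\|_2^2=\sum_{j=1}^k\frac{(\theta_j-\theta_{j-1})^2}{4\ell_j}
\le\sum_{j=1}^k\big(\sqrt{\theta_j}-\sqrt{\theta_{j-1}}\big)^2\le\frac{2\pi^2}{k^2},
\qquad
\|f\|_2^2=\sum_{j=1}^{k-1}\frac{\theta_j^2}{\ell_j\ell_{j+1}}\le4k .
\]
The bracket in~\eqref{eq:master} is $O(m^{1/3})$, so $n=\Omega(m^{5/3}\log(1/\beta)/\epsilon^2)$.

\emph{The term $\eta m^2$.}
We may assume that $\eta\ge m^{-1/3}$.
Take $k=\lceil2/\eta\rceil$ intervals of equal length.
Put $f=k$ on each $I_j\times I_{j+1}$, with indices modulo $k$, and $f=0$ elsewhere.
Then $h=0$ and $\|f\|_2^2=k$.
An agent prefers $b$ to $a$ with probability $1/k\le\eta/2$.
By the Chernoff bound, $(a,b)$ fails to be $\eta$-unanimous with probability at most $e^{-\eta n/6}$.
By the bound on $n$ just proved, this is at most $\beta^2\le\beta/3$.
So~\eqref{eq:master} applies and gives $n=\Omega(\eta m^2\log(1/\beta)/\epsilon^2)$.
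\end{proof}

\subsection{The Cost of Transitivity}\label{sec:cycle}

A tournament can follow a Condorcet cycle all the way around, but a ranking must cut it somewhere.
We construct profiles in which a correct cut reveals the hidden signs stored at that place.

Partition $A$ into $k\ge2$ alternatives $c_t$, $k$ \emph{blocks} $Y_t$ of size $s$, and a set $F$ of \emph{fillers}.
The index $t$ runs over $\mathbb Z_k$.
For $x\in\{\pm1\}^{Y_t\cup F}$, let $\Lambda_t(x)$ be the ranking
\[
\{y:x_y=1\}\succ c_{t+1}\succ Y_{t+1}\succ c_{t+2}\succ Y_{t+2}\succ\dots\succ Y_{t-1}\succ c_t\succ\{y:x_y=-1\},
\]
where each set is listed in increasing order of labels.
Given signs $\xi\in\{\pm1\}^{\bigcup_tY_t}$, let $P_\xi$ be the law of $\Lambda_t(x)$
when $t$ is uniform, $x$ agrees with $\xi$ on $Y_t$, and $x$ is uniform on $F$.
We write $M_\xi$ for $M_{P_\xi}$, and $\xi^y$ for $\xi$ with the sign of $y$ reversed.
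The construction has two properties.

\begin{enumerate}
\item[(P1)] \emph{A correct ranking reveals a block.}
Let $y\in Y_t$. Every $\Lambda_{t'}(x)$ with $t'\ne t$ has $c_t\succ y\succ c_{t+1}$.
So, in a profile drawn from $P_\xi$, the pair $(y,c_{t+1})$ is unanimous if $\xi_y=1$, and $(c_t,y)$ is unanimous if $\xi_y=-1$.
Any output ranking has $c_{t+1}\succ c_t$ for some $t$, and we call the least such $t$ its \emph{cut}.
If the output respects unanimity and has cut $t$, then each $y\in Y_t$ has $\xi_y=1$ exactly when the output places $y$ above $c_{t+1}$.

\item[(P2)] \emph{One sign affects few agents.}
For $y\in Y_t$, the mixtures $P_\xi$ and $P_{\xi^y}$ differ only in the component $t$, which has weight $1/k$.
By~\eqref{eq:ldp}, their functions $u_i$ satisfy $|u_i|\le2\epsilon/k$.
\end{enumerate}

The protocol chooses the cut, so it may reveal whichever block it knows best.
The next lemma shows that this freedom is worth only a logarithmic factor.

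\begin{lemma}\label{lem:guess}
Choose one element $y_t\in Y_t$ for each $t$.
Let $0<\delta\le2/5$ and $\lambda=2\log(k/\delta)/\log\frac{1-\delta}\delta$.
Suppose that the output violates unanimity with probability at most $\delta$ when $\xi$ is uniform and the profile is drawn from $P_\xi$.
Suppose also that
$\E_{M_{\xi^y}}(M_\xi/M_{\xi^y})^\lambda\le e^{\lambda^2V}$ for all $\xi$ and all $y\in\{y_t:t\in\mathbb Z_k\}$.
Then
\[
V=\Omega\big(\log^2(1/\delta)/\log(k/\delta)\big).
\]
\end{lemma}
\begin{proof}
Let $G_{t,\sigma}$ be the event that the output has cut $t$ and that the rule in (P1) assigns the sign $\sigma$ to $y_t$.
By (P1), and because $\xi^{y_t}$ is uniform when $\xi$ is,
\[
\sum_t\E_\xi\,M_\xi(G_{t,\xi_{y_t}})\ge1-\delta,
\qquad
\sum_t\E_\xi\,M_{\xi^{y_t}}(G_{t,\xi_{y_t}})\le\delta .
\]
The first sum is the integral of $(M_\xi/M_{\xi^{y_t}})\,\one[G_{t,\xi_{y_t}}]$
against the measure $\sum_t\E_\xi M_{\xi^{y_t}}$ on triples $(t,\xi,z)$.
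As $\lambda>1$, H\"older's inequality gives
$1-\delta\le(ke^{\lambda^2V})^{1/\lambda}\,\delta^{1-1/\lambda}$.
Taking logarithms,
\[
\log\tfrac{1-\delta}\delta\le\tfrac1\lambda\log\tfrac k\delta+\lambda V=\tfrac12\log\tfrac{1-\delta}\delta+\lambda V .
\]
The claim follows because $\log\frac{1-\delta}\delta=\Omega(\log\frac1\delta)$ for $\delta\le2/5$.
\end{proof}

\begin{theorem}\label{thm:lbi}
Every $\epsilon$-LDP protocol for the ranking problem has
\[
n=\Omega\Big(\frac{m^2}{\epsilon^2}\cdot\frac{\log^2(1/\beta)}{\log(m/\beta)}\Big).
\]
\end{theorem}
\begin{proof}
Take $s=1$ and $k=\lfloor m/2\rfloor$.
By (P2) and Lemma~\ref{lem:ratio}b, Lemma~\ref{lem:guess} applies with $\delta=\beta$ and $V=2n\epsilon^2/k^2$.
\end{proof}

\subsection{The Cost of Non-interactivity}

We now choose the blocks at random.
An agent who holds $\Lambda_t(x)$ then cannot tell the block $Y_t$ from the fillers, which costs a further factor of about $m$.
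Blocks of size one would not suffice here, since the curator could ask everyone about a few alternatives and hope that one of them forms a block.
We take blocks of logarithmic size, and show that \emph{every} block contains an alternative about which the messages say very little.

\begin{theorem}\label{thm:lbn}
Every one-round $\epsilon$-LDP protocol for the ranking problem has
\[
n=\Omega\Big(\frac{m^3}{\epsilon^2\log^2m}\cdot\frac{\log^2(1/\beta)}{\log(m/\beta)}\Big).
\]
\end{theorem}

Let $s=\lceil\frac12\log_2m\rceil$. The proof rests on the following lemma.

\begin{lemma}\label{lem:light}
Let $X$ be a set of size $\nu\in[m/2,m]$, and let the subsets $T\subseteq X$ have nonnegative weights $\wt(T)$ with sum at most $1$.
Let $Y$ be a uniformly random $s$-subset of $X$.
With probability $1-o(1/m)$, uniformly over the weights, some $y\in Y$ satisfies
\[
\sum_{T:\ y\in T\subseteq Y}\sqrt{\wt(T)}\le\frac{19}{\sqrt\nu}.
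\]
\end{lemma}
\begin{proof}
Call an element \emph{heavy} if the sets of size at most two that contain it have total weight above $32/\nu$.
Call a two-element set \emph{thick} if its weight is above $1/(s^2\nu)$.
There are at most $\nu/16$ heavy elements and at most $s^2\nu$ thick sets.
A fixed $T$ lies in $Y$ with probability at most $(s/\nu)^{|T|}$.
Each of the following events has probability $o(1/m)$.
\begin{enumerate}
\item At least $s-1$ elements of $Y$ are heavy. The probability is at most $s\,16^{-(s-1)}\le16s/m^2$.
\item $Y$ contains two disjoint thick sets. The probability is at most $(s^2\nu)^2(s/\nu)^4=s^8/\nu^2$.
\item The subsets of $Y$ of size at least three have total weight above $2^{-s}/\nu$.
By Markov's inequality, the probability is at most $2^s\nu(s/\nu)^3\le2\sqrt m\,s^3/\nu^2$.
\end{enumerate}
Suppose that none of them occurs.
The thick sets inside $Y$ pairwise intersect, so they form a star or a triangle.
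Thus at most one element lies in more than two of them.
Since $Y$ has two elements that are not heavy, we can choose one, $y$, that lies in at most two.
These thick sets and $\{y\}$ contribute at most $3\sqrt{32/\nu}\le17/\sqrt\nu$ to the sum.
The other two-element sets contribute at most $s/\sqrt{s^2\nu}=1/\sqrt\nu$.
By Cauchy--Schwarz, the larger sets contribute at most $\sqrt{2^s\cdot2^{-s}/\nu}=1/\sqrt\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbn}]
Use the construction of Section~\ref{sec:cycle} with $k=\lfloor m/(2s+2)\rfloor$, so that $\nu=|F|+s$ lies in $[m/2,m]$.
Fix the alternatives $c_t$, and choose the partition of the rest into blocks and fillers uniformly at random.

Fix the public coins.
Let $q_i(o,L)$ be the probability that agent $i$ sends the message $o$ when she holds $L$, and let $L_0$ be any fixed ranking.
Define the vector
\[
\Phi(L)=\bigg(\frac{q_i(o,L)-q_i(o,L_0)}{2\epsilon\sqrt{n\,q_i(o,L_0)}}\bigg)_{i,o}.
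\]
By~\eqref{eq:ldp}, $\|\Phi(L)\|_2\le1$. Also by~\eqref{eq:ldp}, for any $P$ and $Q$,
\begin{equation}\label{eq:chi}
\sum_i\E_{M_Q}u_i^2=\sum_{i,o}\frac{(q_i(o,P)-q_i(o,Q))^2}{q_i(o,Q)}
\le12\,n\epsilon^2\,\|\E_P\Phi-\E_Q\Phi\|_2^2 .
\end{equation}

Fix $t$, and condition on all blocks other than $Y_t$.
This determines the set $X=Y_t\cup F$ and the map $\Lambda_t$ on $\{\pm1\}^X$, while $Y_t$ remains a uniform $s$-subset of $X$.
Take the Fourier expansion
\[
\Phi(\Lambda_t(x))=\sum_{T\subseteq X}\widehat\Phi_t(T)\prod_{a\in T}x_a .
\]
By Parseval's identity, the weights $\wt(T)=\|\widehat\Phi_t(T)\|_2^2$ have sum at most $1$.
Averaging over the signs of the fillers removes all terms with $T\not\subseteq Y_t$.
Hence, for $y\in Y_t$ and every $\xi$,
\[
\E_{P_\xi}\Phi-\E_{P_{\xi^y}}\Phi=\frac2k\sum_{T:\ y\in T\subseteq Y_t}\widehat\Phi_t(T)\prod_{a\in T}\xi_a .
\]
By Lemma~\ref{lem:light}, with probability $1-o(1/m)$ there is a $y_t\in Y_t$ such that
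\begin{equation}\label{eq:small}
\|\E_{P_\xi}\Phi-\E_{P_{\xi^{y_t}}}\Phi\|_2\le\frac{38}{k\sqrt\nu}\qquad\text{for all }\xi .
\end{equation}
By a union bound, such an element exists in all $k$ blocks with probability at least $5/6$.

This holds for every value of the coins.
The protocol fails with probability at most $\beta$ over the coins, the partition, a uniform $\xi$, the profile and the messages.
We can therefore fix the coins and the partition so that all the $y_t$ exist and the failure probability is at most $\delta=6\beta/5\le2/5$.
The exponent $\lambda$ of Lemma~\ref{lem:guess} is $O(\log m)$, so $2\epsilon\lambda/k\le1$.
By (P2), Lemma~\ref{lem:ratio}c, \eqref{eq:chi} and~\eqref{eq:small}, Lemma~\ref{lem:guess} applies with
\[
V=O\Big(\frac{n\epsilon^2}{k^2\nu}\Big)=O\Big(\frac{n\epsilon^2\log^2m}{m^3}\Big).
\]
Its conclusion is the claimed bound.
\end{proof}

\subsection{Discussion}

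Setting $\beta=1/m$ in Theorems~\ref{thm:refine}--\ref{thm:lbn} gives Table~\ref{tab:results}.
The three exponents are the same for $\beta=1/3$.

The results also show what is lost by asking each agent a single comparison, as \texttt{LDP-KwikSort} does for small $\epsilon$.
For one-round rankings, the loss is at most polylogarithmic, by Theorems~\ref{thm:oneround}a and~\ref{thm:lbn}.
For tournaments, it is a factor of $m^{1/3}$, even if the comparisons are chosen adaptively.
To see this, repeat the proof of Theorem~\ref{thm:lbt} with $P_{ab}$ uniform on the rankings in which $b$ directly follows $a$.
Every comparison other than $\{a,b\}$ is then a fair coin.
So, for each $i$ and $z$, at most one $u_{i,ab}(z)$ is nonzero, and $\sum_{\mathcal E}u_{i,ab}(z)^2\le4\epsilon^2$.
This gives $n=\Omega(m^2\log(1/\beta)/\epsilon^2)$.

\section{Conclusion}\label{sec:conclusion}

Without privacy, unanimity can be achieved by copying any one agent's ranking.
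Under local privacy, and up to logarithmic factors, it takes $m^{5/3}/\epsilon^2$ agents for a tournament,
$m^2/\epsilon^2$ for a ranking, and $m^3/\epsilon^2$ for a ranking obtained in one round.

Three questions remain open:
1) the optimal exponent for each fixed number of rounds $r\ge2$, which we have only placed between $2$ and $2+2/(2^r-1)$;
2) the exact logarithmic factors for the ranking problem;
3) the behavior of all three bounds when $\epsilon$ is large.

\end{document}
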